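\documentclass[a4paper,leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{indentfirst}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{theorem}{section}\numberwithin{equation}{section}
\def\proof{{\bf Proof. }}
\def\endprf{\mbox{$\blacksquare$}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathcal{P}(\Omega)}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\const}{\mathrm{const}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\proj}{proj}

\title{General equilibrium and long-run relocation in an economy of spatially mobile consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We place the saving and relocating consumers of Iordanov and Vassilev in a competitive economy on a compact convex region, with a labour market at every point. Land has a positive yield of its own, and local output is concave and sublinear in labour. We prove that an equilibrium exists in every dimension, for every lifetime and every initial distribution with finite positive mean assets, allowing arbitrary continuous spillovers. If there are no spillovers and the technology is strictly concave and satisfies the Inada condition, then along every equilibrium succession of generations the population converges to the distribution that equalizes wages, however many peaks productivity has. Without the Inada condition this can fail.
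\end{abstract}

\section{Introduction}\label{sec:intro}

Wages determine where people move, and where people move determines wages. This circle is at the centre of economic geography, and it is hard to close when the same individuals both save and plan their migration. Iordanov and Vassilev \cite{IV} analysed one such individual, who has a finite lifetime, holds nominal assets, pays for moving and leaves a bequest. With a given single-peaked wage they found that, for a range of discount and interest rates, he may stay away from the peak however long he lives. They also reported preliminary evidence of multiple solutions and bifurcations with two peaks. Their model was designed with two further uses in view: aggregating heterogeneous consumers, and linking generations through bequests.

This paper takes both steps. The first result is the existence of a competitive equilibrium in which wages, rents and the price level are all endogenous. The region is compact and convex, land has a positive yield of its own, and local output is concave and sublinear in labour. Productivity may depend on the population distribution in any weakly continuous way. Nothing is required to be small, and the initial distribution need only have finite positive mean assets. Identical consumers are allowed to choose different optimal paths.

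The second result describes the global dynamics in the absence of spillovers. Each generation then leaves an economy with at least the output it found. If the technology is also strictly concave and satisfies the Inada condition, every equilibrium converges to the output-maximizing distribution, at which wages are equal everywhere. The convergence is uniform over initial distributions, interest rates and lifetimes bounded away from zero, and it holds for every positive discount rate. Under these assumptions, therefore, neither stalling nor lower productivity peaks can hold the population back.

Quantitative spatial models usually have finitely many locations. In Kleinman, Liu and Redding \cite{KLR} migrants and investors are different agents. In \cite{GPV} the same household takes both decisions and equilibria are computed numerically. In continuous space, Ghilli, Gozzi and Zanco \cite{GGZ} treat moving agents who accumulate human capital, with noise and non-local interaction, and prove existence for short horizons. Deterministic motion with local congestion is the subject of first-order mean field games. There, existence for arbitrary horizons has been obtained by convex duality \cite{CG} and, recently, by monotone operator methods \cite{GU}; for the long-time behaviour in one dimension see \cite{MM}. In these games the density enters a running cost. Here the wage enters a concave function of lifetime wealth, so the terms on which a consumer trades income against the discomfort of moving depend on his whole path. We assume neither a potential nor monotonicity of the game. We know of no earlier existence or global convergence theorem for an economy of this kind.

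Three difficulties arise. First, a consumer supplies labour along a curve, whereas marginal productivity defines the wage only almost everywhere. We define it everywhere through local averages and compare paths after a random displacement. This device is due to Ambrosio and Figalli \cite{AF} and was brought to mean field games in \cite{CMS}. Second, the consumer's problem is not convex, and approximating prices and densities may oscillate or concentrate. We take equilibrium distributions of simpler economies, as in \cite{MC}, and pass to a weak limit, in the tradition of Bewley \cite{Be}. The main point is that individual optimality gives all the possible losses in the limit the same sign, so that Walras' law forces each to vanish. The reasoning is akin to Reny's for discontinuous games \cite{Re}. Third, successive generations share no objective, and even for a single planner concavity does not give stability at all discount rates \cite{BM}. We obtain a Lyapunov function by letting all consumers reparametrize time together. Such inner variations are classical; for their use with a single discounted action see \cite{RSSS}.

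Section \ref{sec:model} sets up the economy and section \ref{sec:exist} proves existence. Section \ref{sec:NC} derives necessary conditions, including the Lyapunov function. Section \ref{sec:dyn} proves convergence. Section \ref{sec:peaks} shows by a double-peaked example that the Inada condition cannot be dropped. We do not claim uniqueness of equilibrium, a rate of convergence, or convergence in the presence of spillovers.

\section{The model}\label{sec:model}

Economic space is a compact convex set $\Omega\subset\mathbb{R}^d$ of volume $1$ and diameter $d_\Omega$. Measures on $\Omega$ are finite and nonnegative. We write $\wto$ for their weak convergence, $\|\cdot\|$ for the total variation norm and $\Prob$ for the probability measures with the weak topology. The Lebesgue decomposition of a measure is $\ell=\ell^a dx+\ell^s$. The constants $T,\rho,r,\eta,\xi$ are positive, $\theta\in(0,1)$, and
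$$u(c):=\frac{\max(c,0)^{1-\theta}}{1-\theta},\qquad d\nu:=e^{-\rho t}dt .$$
Time integrals run over $[0,T]$ unless stated otherwise.

Consumers face a positive price level $p\in L_1[0,T]$, a Borel real wage $w:[0,T]\times\Omega\to[0,\infty]$ and a real land rent $R(t)$, which is shared equally. A path $\gamma:[0,T]\to\Omega$ is \emph{admissible} if it is absolutely continuous and $\int(1+p)|\dot\gamma|^2dt<\infty$. A consumer born at $x_0$ with assets $a_0\ge0$ chooses an admissible path with $\gamma(0)=x_0$, consumption $c(t)\ge0$ and a bequest $a(T)\ge0$ to maximize
\begin{equation}
\int\big(u(c)-\eta|\dot\gamma|^2\big)d\nu+e^{-\rho T}u(a(T))\label{eq:obj}
\end{equation}
subject to
\begin{equation}
e^{-rT}a(T)+\int e^{-rt}p\,\big(c+\xi|\dot\gamma|^2\big)dt\le a_0+\int e^{-rt}p\,\big(w(t,\gamma(t))+R\big)dt.\label{eq:budget}
\end{equation}
This is the problem of \cite{IV} with the asset equation integrated. We have let prices vary in time, added the rent, and expressed wages and moving costs in goods. We confine paths to $\Omega$ directly and put no bounds on the controls.

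If the population distribution is $m\in\Prob$, firms that hire the measure of labour $\ell$ produce
$$Y(\ell;m):=b+\int_\Omega F(x,\ell^a(x),m)\,dx$$
units of a freely traded good. The constant $b>0$ is what land yields without labour. The last argument of $F$ represents spillovers, which firms take as given. Throughout we assume:
\begin{itemize}
\item[(F1)] $F(x,l,m)$ is continuous on $\Omega\times[0,\infty)\times\Prob$, is concave and nondecreasing in $l$, and vanishes for $l=0$. The derivative $F_l$ exists and is jointly continuous for $l>0$, and $F/l\to0$ as $l\to\infty$.
\end{itemize}
In section \ref{sec:dyn} we add:
\begin{itemize}
\item[(F2)] $F$ does not depend on $m$, is strictly concave in $l$, and $F_l(x,0):=F_l(x,0+)=\infty$ for all $x$ (the Inada condition).
\end{itemize}
For example, $F=A(x,m)l^q$ with $0<q<1$ satisfies (F1) for any continuous $A\ge0$, and (F2) if $A=A(x)>0$. When there are no spillovers we write $Y(\ell)$ and put $Y^*:=\sup_{\Prob}Y$.

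The initial data $(x_0,a_0)$ have a given distribution $\mu$, with mean assets $\bar a\in(0,\infty)$. An \emph{allocation} is a measurable assignment of initial data, distributed according to $\mu$, and of plans $(\gamma,c,a(T))$ to the points of a probability space of consumers. Each plan is deterministic, and $\E$ denotes the population average. Let $m_t$ be the distribution of $\gamma(t)$ and let $S(t):=\E|\dot\gamma(t)|^2$. An \emph{equilibrium} consists of $(p,w,R)$ and an allocation such that:
\begin{itemize}
\item[(E1)] Almost every consumer solves \eqref{eq:obj}--\eqref{eq:budget}, with a finite value.
\item[(E2)] For a.e.\ $t$, firms maximize profit by hiring exactly the labour supplied:
$$R(t)=Y(m_t;m_t)-\int w(t,\cdot)\,dm_t=\max_\ell\Big\{Y(\ell;m_t)-\int w(t,\cdot)\,d\ell\Big\}.$$
\item[(E3)] $\E c(t)+\xi S(t)=Y(m_t;m_t)$ for a.e.\ $t$.
\item[(E4)] $\E a(T)=\bar a_T:=e^{rT}\bar a$.
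\end{itemize}
Taking $\ell=0$ in (E2) gives $R\ge b$. The measure $m_t$ may have a singular part; by (E2), consumers crowded there earn no wage.

A \emph{dynastic equilibrium} is a sequence of equilibria, one for each generation $k=0,1,\ldots$, in which the initial distribution of generation $k+1$ is the distribution of $(\gamma(T),a(T))$ in generation $k$. Generation $k$ lives during the calendar interval $[kT,(k+1)T]$.

It is convenient to eliminate consumption. Put
$$\alpha:=\frac{a_0}{\bar a},\quad B:=e^{-\rho T}\bar a_T^{1-\theta},\quad \pi(t):=\frac{B}{\bar a}e^{(\rho-r)t}p(t),\quad N:=B+\int\pi^{1-1/\theta}d\nu,$$
and, for an admissible path $\beta$,
\begin{equation}
\begin{aligned}
I(\beta)&:=\int\pi\big(w(t,\beta)-\xi|\dot\beta|^2\big)d\nu, & D(\beta)&:=\eta\int|\dot\beta|^2d\nu,\\
s(\beta)&:=\frac1N\Big(B\alpha+\int\pi R\,d\nu+I(\beta)\Big), & V(\beta)&:=Nu(s(\beta))-D(\beta).
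\end{aligned}\label{eq:red}
\end{equation}
We abbreviate $s:=s(\gamma)$ and $C(t):=Y(m_t;m_t)-\xi S(t)$.

\begin{lemma}\label{lem:red}
Prices $(p,w,R)$ and paths $\gamma$ are part of an equilibrium if and only if $N<\infty$, (E2) holds, $C=\pi^{-1/\theta}$ a.e., $\E s=1$, and almost every consumer's path maximizes $V$, with a finite value, among the admissible paths starting at $x_0$. In that case $V(\gamma)>0$, that is, $D(\gamma)<Nu(s)$.
\end{lemma}
\proof With $y:=a(T)/\bar a_T$, the objective along $\beta$ is $\int u(c)d\nu+Bu(y)-D(\beta)$, and the budget reads $\int\pi c\,d\nu+By\le B\alpha+\int\pi R\,d\nu+I(\beta)$. For the constant path the right-hand side is positive. If $N=\infty$, taking $c$ proportional to $\pi^{-1/\theta}1_{\{\pi\ge\delta\}}$ with $\delta\to0$ gives unbounded utility. If $N<\infty$ and $s(\beta)\ge0$, H\"older's inequality shows that the best value along $\beta$ is $V(\beta)$. When finite, it is attained only at $c=s(\beta)\pi^{-1/\theta}$, $y=s(\beta)$. Paths with $s(\beta)<0$ are unaffordable, but they have $V\le0$, while the constant path has $V>0$. Finally, (E4) becomes $\E s=1$, and then (E3) becomes $C=\pi^{-1/\theta}$. \endprf

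\section{Existence of equilibrium}\label{sec:exist}

We begin with some standard properties of output and of local averages.

\begin{lemma}\label{lem:Y}
\begin{enumerate}
\item[i)] $Y(\ell;m)$ is bounded when the mass of $\ell$ is bounded. It is nondecreasing and norm-continuous in $\ell$.
\item[ii)] If $\ell_n\wto\ell$ and $m_n\wto m$, then $\limsup Y(\ell_n;m_n)\le Y(\ell;m)$.
\item[iii)] Under (F2), if $\ell_n\wto\ell$ and $Y(\ell_n)\to Y(\ell)$, then $\ell_n^a\to\ell^a$ in measure.
\item[iv)] Under (F2), there is exactly one probability density $m^*$ for which $F_l(x,m^*(x))$ is a.e.\ equal to a constant $w^*$. It is the unique maximizer of $Y$ on $\Prob$. If $m_n\in\Prob$ and $Y(m_n)\to Y^*$, then $\|m_n-m^*\|\to0$.
\end{enumerate}
\end{lemma}
\proof i) The ratio $F/l$ is nonincreasing in $l$, so by Dini's theorem it tends to zero uniformly. Thus for each $\varepsilon>0$ we have $F\le\varepsilon l+\const(\varepsilon)$. The functions $F(x,\ell^a,m)$ are therefore uniformly integrable when the mass of $\ell$ is bounded, and Vitali's theorem applies.

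ii) For large $n$ we have $F(x,l,m_n)\le F(x,l,m)+\varepsilon(1+l)$ for all $x,l$. So we may take $m_n=m$ and omit this argument. The function $G(x,v):=\max_l(F(x,l)-vl)$ is continuous for $v>0$ and nonincreasing in $v$. Since $F\le G+vl$, every continuous $v(x)>0$ satisfies
$$\limsup Y(\ell_n)\le b+\int G(x,v(x))dx+\int v\,d\ell .$$
By approximation $(dx+\ell)$-a.e., this holds for Borel $v$ bounded above and away from zero. Take $v=\delta$ on a Lebesgue null set carrying $\ell^s$, and $v=\delta+F_l(x,\ell^a+\delta)$ elsewhere. The right-hand side is then at most $b+\int F(x,\ell^a+\delta)dx+\delta\ell(\Omega)$. Let $\delta\to0$.

iii) By ii), applied to $(\ell_n+\ell)/2$, the nonnegative functions
$$F\big(x,\tfrac12(\ell_n^a+\ell^a)\big)-\tfrac12F(x,\ell_n^a)-\tfrac12F(x,\ell^a)$$
tend to zero in $L_1$. For fixed $x$ this expression increases strictly as $\ell_n^a(x)$ moves away from $\ell^a(x)$, which gives the claim.

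iv) The map $F_l(x,\cdot)$ is a decreasing bijection of $(0,\infty)$, with a jointly continuous inverse $l(x,v)$. Hence $\int l(x,w^*)dx=1$ for exactly one $w^*$. For $m\in\Prob$, concavity gives $Y(m)\le Y(m^*)-w^*m^s(\Omega)$, strictly unless $m^a=m^*$. If $Y(m_n)\to Y^*$, then $m_n\wto m^*$ by compactness and ii), and $m_n^a\to m^*$ in measure by iii). Thus $\|m_n-m^*\|=2\int(m^*-m_n^a)_+dx\to0$. \endprf

\medskip
For $0<h<1$ define
$$M_hf(x):=\int_\Omega f\big((1-h)x+hy\big)dy,\qquad \int f\,d(M_h^*\ell):=\int M_hf\,d\ell .$$
On functions of $(t,x)$ the operator $M_h$ acts in $x$.

\begin{lemma}\label{lem:M}
If $f\ge0$ is Borel, then $M_hf$ is lower semicontinuous. If $f$ is also locally integrable in $\inter\Omega$, then $M_hf\to f$ a.e.\ as $h\to0$. If $\ell_n\wto\ell$, then $\|M_h^*\ell_n-M_h^*\ell\|\to0$. Finally, $\liminf_{h\to0}Y(M_h^*\ell;m)\ge Y(\ell;m)$.
\end{lemma}
\proof $M_hf(x)$ is the mean of $f$ over the open set $(1-h)x+h\inter\Omega$, which has volume $h^d$ and lies within $hd_\Omega$ of $x$. The first two claims follow from Fatou's lemma and Lebesgue's differentiation theorem. The indicator of this set is a continuous $L_1$-valued function of $x\in\Omega$, which gives the third. For the last, $M_h^*\ell\ge M_h^*(\ell^adx)$, and the latter tends to $\ell^adx$ in norm by continuity of translations and dilations in $L_1$. Now use Lemma \ref{lem:Y} i). \endprf

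\begin{theorem}\label{thm:exist}
Under (F1) and the other standing assumptions of section \ref{sec:model}, an equilibrium exists for every $T>0$ and every initial distribution $\mu$ with $0<\bar a<\infty$. So does a dynastic equilibrium.
\end{theorem}
\proof The second claim follows from the first by induction, in view of (E4).

\textbf{Step 1. Approximating economies.} Let $\omega_n$ be a continuous probability density on $\mathbb{R}^d$, positive at $0$ and supported in the ball of radius $1/n$. For $x,y\in\Omega$ put $k_n(x,y):=\omega_n(x-y)/\int_\Omega\omega_n(x-y')dy'$. Then $\int_\Omega k_n\,dy=1$, and $\int_\Omega k_n\,dx=1$ whenever $y$ is at distance at least $2/n$ from $\partial\Omega$.

Let $\Gamma_n$ be the compact set of paths in $\Omega$ that are affine between the grid points $iT/n$. Let $\mathcal Q_n$ be the compact convex set of distributions of $(\alpha_n,\gamma_n)\in[0,n]\times\Gamma_n$ under which $(\gamma_n(0),\alpha_n)$ is distributed as $(x_0,\min(\alpha,n))$. Each $Q\in\mathcal Q_n$ determines the distributions $m_t^n$ and the mean square speed $S_n(t)$. Set
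\begin{gather*}
l_n(t,y):=\frac1n+\int k_n(x,y)\,m^n_t(dx),\qquad v_n(t,y):=F_l(y,l_n(t,y),m^n_t),\\
w_n(t,x):=\int k_n(x,y)v_n(t,y)dy,\qquad Y_n(t):=Y(l_n(t,\cdot)dy;m^n_t),\\
R_n:=Y_n-\int w_n\,dm^n_t,\qquad C_n:=\max(Y_n-\xi S_n,1/n),\qquad \pi_n:=C_n^{-\theta}.
\end{gather*}
Define $N_n,I_n,s_n(\cdot),V_n$ from these data as in section \ref{sec:model}. The payoff $V_n$ is jointly continuous in $\alpha_n$, the path in $\Gamma_n$, and $Q$. Map $Q$ to the set of $Q'\in\mathcal Q_n$ that maximize $\int V_n\,dQ'$. By the Kakutani--Fan--Glicksberg theorem this correspondence has a fixed point, which we use from now on. By measurable selection, almost every $\gamma_n$ then maximizes $V_n$ among the paths in $\Gamma_n$ with the same starting point. Write $s_n:=s_n(\gamma_n)$.

Since $\int w_n\,dm_t^n\le\int v_nl_n\,dy$, concavity of $F$ gives, for every bounded Borel $\varphi\ge0$,
\begin{equation}
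R_n(t)\ge b+\int\big[F(y,\varphi(y),m^n_t)-v_n(t,y)\varphi(y)\big]dy.\label{eq:rentn}
\end{equation}
In particular $R_n\ge b$. The quantities $Y_n$, $C_n$ and $N_n$ are bounded uniformly in $n$, and $N_n\ge B$.

\textbf{Step 2. Bounds and weak limits.} Comparison with the constant path gives $s_n>0$, $I_n(\gamma_n)\ge0$ and $D(\gamma_n)\le N_nu(s_n)$. With $\Pi_n:=\int\pi_nR_n\,d\nu$ we obtain
\begin{equation}
0\le\Pi_n+\E I_n(\gamma_n)=\int\pi_n(Y_n-\xi S_n)d\nu\le\int\pi_nC_n\,d\nu=N_n-B.\label{eq:walrasn}
\end{equation}
Hence $\E s_n\le1$, and $\Pi_n$, $\int\pi_nd\nu$ and $\E D(\gamma_n)$ are bounded. The nonnegative function $C_n-Y_n+\xi S_n$ vanishes unless $\pi_n=n^\theta$, so \eqref{eq:walrasn} also yields
\begin{equation}
\int(C_n-Y_n+\xi S_n)d\nu\le n^{-\theta}N_n\to0.\label{eq:gap}
\end{equation}

Fix $t_0\in(0,T)$ and an optimizing consumer with $s_n\le1$. For large $n$ he could move at constant speed to any $x\in\Omega$, arrive at a grid point in $[t_0/2,t_0]$, and stay there. The cost and disutility of this are bounded independently of $n$ and $x$. Optimality therefore gives $\int_{t_0}^T\pi_nw_n(t,x)d\nu\le\const(t_0)$. Integrating in $x$, we see that the measures $\pi_nv_n\,d\nu\,dy$ are bounded on each compact subset of $U:=(0,T)\times\inter\Omega$.

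The bound on $\E D(\gamma_n)$ makes the distributions of $\gamma_n$ tight in $C([0,T];\Omega)$. Passing to a subsequence and using Skorokhod's representation theorem, we may assume that:
\begin{itemize}
\item $(\alpha_n,\gamma_n,s_n)\to(\alpha,\gamma,\bar s)$ for almost every consumer, the paths converging uniformly;
\item $N_n\to\bar N$, $\Pi_n\to\Pi$, and $C_n\to\bar C$ weakly-$*$ in $L_\infty$;
\item $\pi_n\nu\wto P=\pi\nu+P^s$ on $[0,T]$, where $P^s$ is singular;
\item $\pi_nv_n\,d\nu\,dy\to\Theta=W\,d\nu\,dy+\Theta^s$ against $C_c(U)$, where $\Theta^s$ is singular.
\end{itemize}
This defines $\pi\in L_1$, and hence $p$. The pair $(\gamma(0),\bar a\alpha)$ has distribution $\mu$, and $\E\bar s\le1$ by Fatou's lemma. Let $m_t$ and $S$ correspond to $\gamma$, and write $Y(t):=Y(m_t;m_t)$.

We have $m^n_t\wto m_t$ uniformly in $t$, and $l_n(t,\cdot)dy\wto m_t$. So $\limsup Y_n(t)\le Y(t)$ by Lemma \ref{lem:Y}. On every interval, $\int S\,dt\le\liminf\int S_n\,dt$. Together with \eqref{eq:gap}, this gives the first of the inequalities
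\begin{equation}
\bar C\le Y-\xi S,\qquad \pi\ge\bar C^{-\theta},\qquad \bar N-B\le\int\bar C^{1-\theta}d\nu.\label{eq:three}
\end{equation}
For the second, bound $C_n^{-\theta}$ below by a tangent line of the convex function $c^{-\theta}$, pass to the limit, compare absolutely continuous parts, and take the supremum over countably many tangents. The third holds because $N_n-B=\int C_n^{1-\theta}d\nu$ and this concave integral is weakly upper semicontinuous. It follows that $\pi$ and $\bar C$ are positive a.e., that $S$ is bounded, and that almost every $\gamma$ is admissible.

\textbf{Step 3. The wage.} Fix Borel representatives with $0<\pi<\infty$, $W\ge0$ and $W=0$ outside $U$. For $t>0$ and \emph{every} $x\in\Omega$ put
$$w(t,x):=\frac1{\pi(t)}\liminf_{j\to\infty}M_{t/j}W(t,x),$$
where $j$ runs through the integers, and put $w(0,\cdot):=0$. Then $w$ is Borel, and $\pi w=W$ a.e.\ by Lemma \ref{lem:M}. Define $I$ by \eqref{eq:red}, and let $\hat s(\beta):=(B\alpha+\Pi+I(\beta))/\bar N$. We claim that for almost every consumer and every admissible $\beta$ with $\beta(0)=\gamma(0)$,
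\begin{equation}
\bar Nu(\hat s(\beta))-D(\beta)\le\bar Nu(\bar s)-D(\gamma).\label{eq:secure}
\end{equation}

Fix a consumer for whom the convergence of Step 2 holds and every $\gamma_n$ is optimal. Fix also $j>T$ and a continuous $g:[0,T]\to\mathbb{R}^d$. With $\proj$ denoting the projection onto $\Omega$, put
$$\beta_g(t):=\proj\Big(\gamma(0)+\int_0^tg\Big),\qquad \beta^n_g(t):=\proj\Big(\gamma_n(0)+\int_0^tg\Big),\qquad \bar g:=|g|+\frac{d_\Omega}{j}.$$
For $y\in\Omega$ let $\beta^{n,y}\in\Gamma_n$ agree with $(1-t/j)\beta_g^n(t)+(t/j)y$ at the grid points. Its speed is at most $\bar g+o(1)$, uniformly in $t$ and $y$. Thus
$$\int\pi_n|\dot\beta^{n,y}|^2d\nu\le\int\bar g^2dP+o(1),\qquad D(\beta^{n,y})\le\eta\int\bar g^2d\nu+o(1).$$
Moreover $\beta^{n,y}(t)=z_n(t)+(t/j)y$, where $z_n\to(1-t/j)\beta_g$ uniformly. The average over $y$ of the earnings $\int\pi_nw_n(t,\beta^{n,y})d\nu$ equals
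$$\iint\pi_n(t)v_n(t,y')\psi_n(t,y')\,dy'd\nu,\qquad \psi_n(t,y'):=(j/t)^d\int_{z_n(t)+(t/j)\Omega}k_n(x,y')dx .$$
On each compact subset of the open set
$$\{(t,y'):0<t<T,\ y'\in(1-t/j)\beta_g(t)+(t/j)\inter\Omega\}\subset U$$
we have $\psi_n=(j/t)^d$ for large $n$. So the lower limit of the average earnings is at least $\int M_{t/j}W(t,\beta_g(t))d\nu$.

Choose $y_n$ whose earnings are at least the average, and let $n\to\infty$ in $V_n(\beta^{n,y_n})\le N_nu(s_n)-D(\gamma_n)$. As $D$ is lower semicontinuous, we get \eqref{eq:secure} with $I(\beta)$ and $D(\beta)$ replaced by
$$\int M_{t/j}W(t,\beta_g(t))d\nu-\xi\int\bar g^2dP\qquad\text{and}\qquad\eta\int\bar g^2d\nu .$$
Choose the representative of $\dot\beta$ that vanishes on a null set carrying $P^s$. It belongs to $L_2(\nu+P)$, so we may let $g\to\dot\beta$ in that space. Then $\beta_g\to\beta$ uniformly. After that let $j\to\infty$. The two quadratic terms tend to $\xi\int\pi|\dot\beta|^2d\nu$ and $D(\beta)$. By lower semicontinuity of $M_{t/j}W(t,\cdot)$ and two applications of Fatou's lemma, the lower limit of the earnings term is at least $\int\pi w(t,\beta)d\nu$. This proves \eqref{eq:secure}.

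The choice $\beta=\gamma$ now gives
\begin{equation}
\hat s(\gamma)\le\bar s.\label{eq:own}
\end{equation}

\textbf{Step 4. The rent.} Define
$$R(t):=b+\int\sup_{l\ge0}\big[F(x,l,m_t)-w(t,x)l\big]dx .$$
Then $R(t)\ge Y(\ell;m_t)-\int w\,d\ell$ for every measure $\ell$. We show that
\begin{equation}
\Pi\ge\int\pi R\,d\nu.\label{eq:rent}
\end{equation}
For $0\le\varphi\in C_c(U)$, the functions $t\mapsto\int F(y,\varphi(t,y),m^n_t)dy$ converge uniformly to a continuous limit. Multiplying \eqref{eq:rentn} by $\pi_n$, integrating and using $P\ge\pi\nu$, we obtain
$$\Pi\ge\int\pi\Big(b+\int F(y,\varphi,m_t)dy\Big)d\nu-\int\varphi\,d\Theta .$$
By approximation $(d\nu\,dy+\Theta)$-a.e., this extends to bounded Borel $\varphi\ge0$ with compact support in $U$. Setting $\varphi=0$ on a null set carrying $\Theta^s$ turns it into
$$\Pi\ge\int\pi\Big(b+\int\big[F(y,\varphi,m_t)-w\varphi\big]dy\Big)d\nu .$$
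Enumerate the nonnegative rationals, starting with $0$, and exhaust $U$ by increasing compact sets. On the $k$th set let $\varphi$ maximize the bracket among the first $k$ rationals, and let $\varphi=0$ elsewhere. Monotone convergence gives \eqref{eq:rent}.

\textbf{Step 5. Walras' law.} We use in turn $\E\bar s\le1$, \eqref{eq:own} with $\E\alpha=1$, \eqref{eq:rent}, the definition of $R$, and the three inequalities \eqref{eq:three}:
\begin{align*}
\bar N-B&\ge\bar N\,\E\bar s-B\ge\Pi+\E I(\gamma)\ge\int\pi\Big(R+\int w\,dm_t-\xi S\Big)d\nu\\
&\ge\int\pi(Y-\xi S)d\nu\ge\int\pi\bar C\,d\nu\ge\int\bar C^{1-\theta}d\nu\ge\bar N-B .
\end{align*}
All these inequalities are therefore equalities. The last three give $Y-\xi S=\bar C=\pi^{-1/\theta}$ a.e.\ and $\bar N=N$. The fourth gives (E2). The third gives $\Pi=\int\pi R\,d\nu$, so that $\hat s(\cdot)=s(\cdot)$. The first two give $s(\gamma)=\bar s$ and $\E s(\gamma)=1$. Now \eqref{eq:secure} reads $V(\beta)\le V(\gamma)<\infty$, and Lemma \ref{lem:red} completes the proof. \endprf

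\section{Necessary conditions for equilibrium}\label{sec:NC}

In this section $F$ satisfies (F1) and does not depend on $m$. The results hold for every equilibrium, not only those constructed above. Since $w$ is merely measurable, we use direct comparisons in place of the maximum principle.

\begin{lemma}\label{lem:money}
For almost every consumer, every admissible $\beta$ with $\beta(0)=x_0$ and every number $\Delta\ge D(\beta)-D(\gamma)$,
\begin{equation}
I(\beta)-I(\gamma)\le\Lambda\Delta,\qquad\Lambda:=\Big(s^{1-\theta}+\frac{(1-\theta)\Delta}{N}\Big)^{\frac\theta{1-\theta}}.\label{eq:money}
\end{equation}
\end{lemma}
\proof Optimality gives $u(s(\beta))\le u(s)+\Delta/N$, and the right-hand side is positive by Lemma \ref{lem:red}. The inverse of $u$ on $(0,\infty)$ is convex, and its derivative at $u(s)+\Delta/N$ is $\Lambda$. Hence $s(\beta)\le s+\Lambda\Delta/N$. \endprf

\medskip
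For small deviations the factor $s^\theta$ thus converts disutility into income. This suggests the definitions
$$K(t):=\xi\pi S+\eta\,\E\big[s^\theta|\dot\gamma(t)|^2\big],\qquad H(t):=u(C)+\xi\pi S+K .$$
The function $K$ is the total current cost of relocation, material and subjective. It is integrable, since $\xi S\le Y^*$ and $\E[s^\theta D(\gamma)]\le N\E s/(1-\theta)$. From $\pi=u'(C)$ and concavity we have, a.e.,
\begin{equation}
u(Y(m_t))\le H(t)\le u(C(t))+2K(t).\label{eq:sandwich}
\end{equation}

\begin{theorem}\label{thm:H}
In every equilibrium without spillovers, $H$ has an absolutely continuous representative, and
$$\dot H=2\rho K,\qquad u(Y(m_0))\le H(0),\qquad H(T)\le u(Y(m_T)).$$
\end{theorem}
\proof Let $\delta>0$ and $\kappa\ge0$, and let $\zeta\in L_\infty[0,T]$ vanish outside $\{C\ge\delta\}$. Put $Z(\tau):=\kappa+\int_0^\tau\zeta$ and suppose that $Z(T)\ge0$. For small $\varepsilon>0$ the map $\phi(\tau):=\tau+\varepsilon Z(\tau)$ is increasing and bi-Lipschitz. Offer each consumer the path $\beta$ that stays at $x_0$ until time $\varepsilon\kappa$ and then satisfies $\beta(\phi(\tau))=\gamma(\tau)$. It is defined on $[0,\phi(T)]\supset[0,T]$.

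Let $\tilde m_t$ and $\tilde S$ correspond to these paths, and put $\tilde C:=Y(\tilde m_t)-\xi\tilde S$. Then $\tilde C=Y(m_0)$ on $[0,\varepsilon\kappa)$ and
$$\tilde C(\phi(\tau))=Y(m_\tau)-\frac{\xi S(\tau)}{(1+\varepsilon\zeta(\tau))^2},$$
which is positive for small $\varepsilon$. In particular $\tilde S$ is bounded, so almost every $\beta$ is admissible on $[0,T]$. By (E2), $\int w\,d\tilde m_t-\int w\,dm_t\ge Y(\tilde m_t)-Y(m_t)$. Therefore
$$\E[I(\beta)-I(\gamma)]\ge\int\pi(\tilde C-C)d\nu\ge\int\big(u(\tilde C)-u(C)\big)d\nu .$$
Write $\int_0^Tu(\tilde C)d\nu$ as the integral over $[0,\phi(T)]$ minus the integral over $[T,\phi(T)]$. In the first, substitute $t=\phi(\tau)$ for $t\ge\varepsilon\kappa$. In the second, use $\limsup_{\tau\to T}Y(m_\tau)\le Y(m_T)$. We find that $\E[I(\beta)-I(\gamma)]$ is at least
$$\varepsilon\Big[\kappa u(Y(m_0))+\int\big((\zeta-\rho Z)u(C)+2\zeta\xi\pi S\big)d\nu-Z(T)e^{-\rho T}u(Y(m_T))\Big]+o(\varepsilon).$$

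For an upper bound apply Lemma \ref{lem:money} with
$$\Delta:=\eta\int_0^T|\dot\gamma(\tau)|^2\Big(\frac{e^{-\rho\phi(\tau)}}{1+\varepsilon\zeta(\tau)}-e^{-\rho\tau}\Big)d\tau .$$
We have $|\Delta|\le\const\cdot\varepsilon D(\gamma)\le\const\cdot\varepsilon Nu(s)$. Hence $\Lambda=s^\theta(1+O(\varepsilon))$ uniformly over consumers, and
$$\E[\Lambda\Delta]=-\varepsilon\int(\zeta+\rho Z)(K-\xi\pi S)d\nu+o(\varepsilon).$$
Comparing the two bounds, we obtain
\begin{equation}
\kappa u(Y(m_0))+\int\big[\zeta H-\rho Z(H-2K)\big]d\nu\le Z(T)e^{-\rho T}u(Y(m_T)).\label{eq:dBR}
\end{equation}

Take $\kappa=0$ and $\int\zeta\,d\tau=0$, and use both $\zeta$ and $-\zeta$. By Fubini's theorem, the function $e^{-\rho\tau}H(\tau)-\rho\int_\tau^T(H-2K)d\nu$ is a.e.\ constant on $\{C\ge\delta\}$. As $\delta$ is arbitrary and $C>0$ a.e., it is a.e.\ constant on $[0,T]$. So $H$ has an absolutely continuous representative with $\dot H=2\rho K$. The integral in \eqref{eq:dBR} is now $\int\frac{d}{d\tau}(e^{-\rho\tau}ZH)d\tau$, and \eqref{eq:dBR} becomes
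$$\kappa\big[u(Y(m_0))-H(0)\big]+Z(T)e^{-\rho T}\big[H(T)-u(Y(m_T))\big]\le0 .$$
The numbers $\kappa\ge0$ and $Z(T)\ge0$ can be chosen independently, which gives the two remaining claims. \endprf

\medskip
In a dynastic equilibrium we regard $m_t,w,\pi,C,S,K,H$ as functions of calendar time, each computed within the generation then alive.

\begin{cor}\label{cor:H}
In every dynastic equilibrium without spillovers, the sequence $Y(m_{kT})$ and the function $H$ are nondecreasing. Moreover $H\le u(Y^*)$ and
$$2\rho\int_t^\infty K\,d\tau\le u(Y^*)-H(t),\qquad (Y^*)^{-\theta}\le\pi\le\max\Big\{\Big(\frac b2\Big)^{-\theta},\frac{u(Y^*)}b\Big\}\quad\text{a.e.}$$
\end{cor}
\proof Theorem \ref{thm:H} gives $H(kT-)\le u(Y(m_{kT}))\le H(kT+)$, and hence everything except the bounds on $\pi=C^{-\theta}$. The lower bound follows from $C\le Y^*$. If $C<b/2$, then $\xi S>b/2$, and so $u(Y^*)\ge H\ge2\xi\pi S\ge b\pi$. \endprf

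\medskip
In particular $S\le(Y^*)^\theta K/\xi$, so the undiscounted total $\int_0^\infty S\,dt$ is bounded independently of $T$, $r$ and $\mu$.

\section{Dynamics of the population over long time horizons}\label{sec:dyn}

We now assume (F1) and (F2), fix $T_0>0$, and consider all dynastic equilibria with $T\ge T_0$ and arbitrary $r$ and $\mu$. Constants depend only on $T_0,\Omega,F,b,\rho,\theta,\eta,\xi$. Pointwise maximization in (E2) shows that, for a.e.\ $t$,
\begin{equation}
w(t,x)=F_l(x,m^a_t(x))\ \text{ for a.e. }x,\qquad w(t,\cdot)=0\quad m_t^s\text{-a.e.}\label{eq:mp}
\end{equation}
By Corollary \ref{cor:H} the economy slows down. We show that it can be slow only near $m^*$. A \emph{window} is an interval of length $T_0$ contained in one lifetime.

\begin{proposition}\label{prop:slow}
For each $\varepsilon>0$ there is $\delta>0$ with the following property. In any of the above equilibria, if $\int_JK\,dt\le\delta$ on a window $J$, then $Y(m_t)>Y^*-\varepsilon$ on a subset of $J$ of positive measure.
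\end{proposition}
\proof Take a sequence of equilibria and windows, indexed by $n$, on which $\int K_n\,dt\to0$. Shift each window to $[0,T_0]$; time integrals in this proof run over that interval. It suffices to show that $Y(m^n_t)\to Y^*$ for a.e.\ $t$ along a subsequence. Since $\int S_n\,dt\to0$, we have $\E\sup_t|\gamma_n(t)-\gamma_n(0)|\to0$. We may therefore assume that $m^n_t\wto m$ for all $t$, with $m$ independent of $t$.

\textbf{Step 1. Detours.} Call $\Phi:[0,T_0]\times\Omega\to\Omega$ a \emph{detour of speed} $\sigma\in[0,3d_\Omega/T_0]$ if it is $1$-Lipschitz in $x$, is $\sigma$-Lipschitz in $t$, and satisfies $\Phi(0,x)=\Phi(T_0,x)=x$. Let $\chi(t):=\min(t,T_0-t)$, $0<h<1/T_0$ and $y\in\Omega$. During the window a consumer can replace his path by
$$\beta(t):=(1-h\chi(t))\,\Phi(t,\gamma_n(t))+h\chi(t)\,y,$$
leaving it unchanged at other times. We have $|\dot\beta|^2\le2(\sigma+hd_\Omega)^2+2|\dot\gamma_n|^2$. If the window begins at age $t_n$, Lemma \ref{lem:money} applies with
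$$\Delta:=2\eta e^{-\rho t_n}\int\big((\sigma+hd_\Omega)^2+|\dot\gamma_n|^2\big)d\nu\le\const+2N_nu(s_n).$$
The upper bound on $\pi_n$ and the condition $T\ge T_0$ keep $N_n$ away from zero, so $\Lambda\le\const\,(1+s_n^\theta)$. Dividing \eqref{eq:money} by $e^{-\rho t_n}$, we get
$$\int\pi_n\big[w_n(t,\beta)-w_n(t,\gamma_n)\big]d\nu\le\const\,(1+s_n^\theta)\Big((\sigma+h)^2+\int|\dot\gamma_n|^2dt\Big).$$
Average over $y$, multiply by $f(\gamma_n(0))$ with $f:\Omega\to[0,1]$ continuous, and average over consumers. As $\E s_n^\theta\le1$ and $\int K_n\,dt\to0$, this yields
\begin{equation}
\begin{split}
\int\pi_n\,\E\Big[f(\gamma_n(0))\Big(M_{h\chi(t)}w_n\big(t,\Phi(t,\gamma_n(t))\big)-w_n(t,\gamma_n(t))\Big)\Big]d\nu\qquad\\
\le\const\,(\sigma+h)^2+o(1).
\end{split}\label{eq:detour}
\end{equation}

\textbf{Step 2. The densities converge.} Take $\Phi(t,x)=x$, $\sigma=0$ and $f=1$. By (E2),
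$$\int\pi_n\big[Y(M^*_{h\chi(t)}m^n_t)-Y(m^n_t)\big]d\nu\le\const\cdot h^2+o(1).$$
By Lemmas \ref{lem:Y} and \ref{lem:M}, $Y(M^*_{h\chi(t)}m^n_t)\to Y(M^*_{h\chi(t)}m)$ for $0<t<T_0$. Hence
$$\limsup_{n}\int\pi_n\big[Y(m)-Y(m^n_t)\big]d\nu\le\const\Big(h^2+\int\big[Y(m)-Y(M^*_{h\chi(t)}m)\big]_+d\nu\Big).$$
The right-hand side tends to zero with $h$, by Lemma \ref{lem:M}. The negative part of the integrand on the left tends to zero boundedly, by Lemma \ref{lem:Y} ii). As $\pi_n$ is bounded away from zero, $Y(m^n_t)\to Y(m)$ in $L_1$.

Along a subsequence, then, $Y(m^n_t)\to Y(m)$ and $S_n(t)\to0$ for a.e.\ $t$. For such $t$ we have $\pi_n(t)\to Y(m)^{-\theta}$, and the densities $l_n:=(m^n_t)^a$ tend to $m^a$ in measure, by Lemma \ref{lem:Y} iii). Let $\Sigma$ be a Lebesgue null set carrying $m^s$. Put $\bar w:=0$ on $\Sigma$ and $\bar w:=F_l(x,m^a)$ elsewhere. By \eqref{eq:mp}, $w_n(t,\cdot)\to\bar w$ in measure, as functions with values in $[0,\infty]$.

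\textbf{Step 3. The limit of \eqref{eq:detour}.} Fix such a $t\in(0,T_0)$. The first term in the expectation is $\int w_n\,d(M^*_{h\chi(t)}\ell_n)$, where $\ell_n$ is the distribution of $\Phi(t,\gamma_n(t))$ weighted by $f(\gamma_n(0))$. These measures converge weakly to the image of $fm$ under $\Phi(t,\cdot)$. By Lemma \ref{lem:M} and Fatou's lemma, the lower limit of the first term is at least $\int f(x)M_{h\chi(t)}\bar w(\Phi(t,x))\,m(dx)$.

For the second term, note that $0\le lF_l\le F$. Vitali's theorem gives
$$\E\big[f(\gamma_n(t))w_n(t,\gamma_n(t))\big]=\int f\,l_nF_l(x,l_n)dx\to\int f\bar w\,dm .$$
The variables $w_n(t,\gamma_n(t))$ are uniformly integrable. Indeed, $F_l(x,l)>\lambda$ forces $l\le l_\lambda$, where $l_\lambda\to0$ as $\lambda\to\infty$. So wages above $\lambda$ contribute at most $\max_xF(x,l_\lambda)$ to the mean. We may therefore replace $f(\gamma_n(t))$ by $f(\gamma_n(0))$ without changing the limit.

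The first term is nonnegative and the second is at most $Y^*$. Fatou's lemma in $t$ now gives
\begin{equation}
\iint f(x)\big[M_{h\chi(t)}\bar w(\Phi(t,x))-\bar w(x)\big]m(dx)\,d\nu\le\const\,(\sigma+h)^2.\label{eq:limit}
\end{equation}
The case $f=1$ shows that the bracket is integrable. Hence \eqref{eq:limit} holds for all Borel $f:\Omega\to[0,1]$.

\textbf{Step 4. The limit is $m^*$.} We make three choices in \eqref{eq:limit}.

First let $f=1$, and let $\Phi$ move linearly to a point $z$ in the first third of the window, stay there, and return in the last third. Since $\int\bar w\,dm\le Y^*$, we obtain
$$\int_{T_0/3}^{2T_0/3}M_{h\chi(t)}\bar w(z)\,d\nu\le\const$$
for all $z\in\Omega$ and $0<h<1/T_0$. Thus $\bar w$ is integrable near each interior point $z$. Letting $h\to0$, we get $\bar w\le\const$ a.e. By the Inada condition and compactness of $\Omega$, $m^a\ge c_0$ a.e.\ for some $c_0>0$. The bounded Borel function $w_-:=\liminf_{h\to0}M_h\bar w$ equals $\bar w$ a.e., and Fatou's lemma turns \eqref{eq:limit} into
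\begin{equation}
\iint f(x)\big[w_-(\Phi(t,x))-\bar w(x)\big]m(dx)\,d\nu\le\const\cdot\sigma^2.\label{eq:limit2}
\end{equation}

Next let $\psi\in C_c^\infty(\inter\Omega)$ with $0\le\psi\le c_0$. Take $f=0$ on $\Sigma$ and $f=\psi/m^a$ a.e.\ elsewhere, so that $fm=\psi\,dx$. For a unit vector $e$ take $\Phi(t,x)=\proj(x+\sigma\chi(t)e)$. For small $\sigma$ the projection is inactive on the support of $\psi$, and \eqref{eq:limit2} reads
$$\iint\bar w(x)\big[\psi(x-\sigma\chi(t)e)-\psi(x)\big]dx\,d\nu\le\const\cdot\sigma^2 .$$
Divide by $\sigma$, let $\sigma\to0$, and use both $e$ and $-e$. This gives $\int\bar w\,\nabla\psi\,dx=0$ for all such $\psi$. So $\bar w$ is a.e.\ equal to a constant $w_0$, which is positive because $F_l>0$. Consequently $w_-=w_0$ at every point of $\Omega$.

Finally take $f=1_\Sigma$, $\Phi(t,x)=x$ and $\sigma=0$. Then \eqref{eq:limit2} gives $w_0\,m(\Sigma)\le0$. Thus $m$ is a probability density with constant marginal product, and $m=m^*$ by Lemma \ref{lem:Y} iv). By Step 2, $Y(m^n_t)\to Y^*$ for a.e.\ $t$. \endprf

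\medskip
Let $\mathcal W_1$ denote the Wasserstein distance, which metrizes weak convergence in $\Prob$.

\begin{theorem}\label{thm:conv}
Assume (F1) and (F2), and let $T_0>0$ and $\varepsilon>0$. There is a time $t^*$, depending only on $\varepsilon,T_0,\Omega,F,b,\rho,\theta,\eta,\xi$, such that every dynastic equilibrium with $T\ge T_0$, any $r>0$ and any initial distribution with $0<\bar a<\infty$ satisfies:
\begin{enumerate}
\item[i)] $\mathcal W_1(m_t,m^*)\le\varepsilon$ for all $t\ge t^*$;
\item[ii)] $\|m_{kT}-m^*\|\le\varepsilon$ whenever $kT\ge t^*$;
\item[iii)] for all $t\ge t^*$ outside a set of Lebesgue measure at most $\varepsilon$,
$$\|m_t-m^*\|+|C(t)-Y^*|+\int|w(t,x)-w^*|\,m_t(dx)\le\varepsilon .$$
\end{enumerate}
\end{theorem}
\proof Let $\varepsilon_1>0$. By Proposition \ref{prop:slow} and \eqref{eq:sandwich}, there is $\delta>0$ such that every window with $\int K\,dt\le\delta$ contains a time at which $H>u(Y^*)-\varepsilon_1$. Fill each lifetime, from its beginning, with as many consecutive windows as fit. The first $n$ windows end before time $2nT_0$. If $n>u(Y^*)/(2\rho\delta)$, then by Corollary \ref{cor:H} one of them has $\int K\,dt\le\delta$. Put $t^*:=2nT_0$. The same corollary gives
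$$H(t)\ge u(Y^*)-\varepsilon_1\quad(t\ge t^*),\qquad\int_{t^*}^\infty K\,dt\le\frac{\varepsilon_1}{2\rho}.$$

By Theorem \ref{thm:H}, $u(Y(m_{kT}))\ge u(Y^*)-\varepsilon_1$ for $kT\ge t^*$. For small $\varepsilon_1$, Lemma \ref{lem:Y} iv) then gives ii).

On $[t^*,\infty)$ we have $K\le\sqrt{\varepsilon_1}$ outside a set of measure at most $\sqrt{\varepsilon_1}/(2\rho)$. At almost all the remaining times, \eqref{eq:sandwich} yields
$$u(Y^*)\ge u(Y(m_t))\ge u(C(t))\ge u(Y^*)-\varepsilon_1-2\sqrt{\varepsilon_1}.$$
With Lemma \ref{lem:Y} iv), this controls the first two terms in iii). By \eqref{eq:mp}, the third equals $\int|F_l(x,m^a_t)-w^*|\,m^a_t\,dx+w^*m_t^s(\Omega)$. By Vitali's theorem it tends to zero with $\|m_t-m^*\|$. This proves iii) for small $\varepsilon_1$.

Finally, $\mathcal W_1(m_t,m_{t'})^2\le|t-t'|\int_0^\infty S\,d\tau\le\const\,|t-t'|$ and $\mathcal W_1(m_{t'},m^*)\le d_\Omega\|m_{t'}-m^*\|$. Every $t\ge t^*$ lies within $\sqrt{\varepsilon_1}/\rho$ of a non-exceptional time $t'\ge t^*$. So i) also holds for small $\varepsilon_1$. \endprf

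\medskip
\textbf{Remark.} Since $t^*$ does not depend on $T\ge T_0$, the theorem covers one long-lived generation as well as many short-lived ones. Proposition 7.3 of \cite{IV} shows that, at a fixed price level, a consumer can stall short of the wage peak when $r(1-\theta)<\rho<r$. No such range appears here. The present-value price $e^{-rt}p(t)$ is proportional to $e^{-\rho t}\pi(t)$, and $\pi$ is bounded above and away from zero. Over a long life the price level therefore brings the average real interest rate close to $\rho$, whatever the nominal rate.

\section{Relocation for double-peaked productivity without the Inada condition}\label{sec:peaks}

The Inada condition keeps the valleys between productivity peaks populated. Wage differences can then be removed by many short moves, which are cheap. If a valley can be empty, somebody has to cross it, and the difference may persist.

\begin{proposition}
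Let $\Omega=[0,1]$. There is a technology satisfying (F1) and all of (F2) except the Inada condition, and a distribution of locations $m$, with the following property. For every $T$, every $r$ and every $\mu$ with spatial marginal $m$ and $0<\bar a<\infty$, there is a dynastic equilibrium in which nobody moves and half of the population always earns a strictly lower wage than the other half.
\end{proposition}
\proof Put $w_1:=1+\xi\rho^2/9$ and $F(x,l):=A(x)\ln(1+l)$. Choose $A>0$ continuous, with one peak in each outer third of $\Omega$, such that $A<1$ on $[1/3,2/3]$ and
$$\int_0^{1/3}(A-1)_+dx=\int_{2/3}^1(A/w_1-1)_+dx=\frac12 .$$
Let $m$ have density $(A-1)_+$ on $[0,2/3]$ and $(A/w_1-1)_+$ on $(2/3,1]$. The marginal product $w:=A/(1+m)$ equals $\min(A,1)$ on the first interval and $\min(A,w_1)$ on the second. Let everybody stay at his birthplace, and put $\pi:=Y(m)^{-\theta}$ and $R:=Y(m)-\int w\,dm$. Then (E2) holds, $C=\pi^{-1/\theta}$, and $N\E s=B+\int\pi Y(m)d\nu=N$.

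Consumers on the right earn the highest wage $w_1$ and cannot gain by moving. A consumer on the left starts in $[0,1/3]$ and earns $1$. Along a path $\beta$ he can earn more only after the first time $t_1$ at which $\beta(t_1)=2/3$. His discounted gain is thus at most $\pi(w_1-1)e^{-\rho t_1}/\rho$. By the Cauchy--Schwarz inequality, his moving cost is at least
$$\pi\xi\int_0^{t_1}|\dot\beta|^2d\nu\ge\frac{\pi\xi}{9\int_0^{t_1}e^{\rho t}dt}\ge\frac{\pi\xi\rho}{9}e^{-\rho t_1}=\frac{\pi(w_1-1)}{\rho}e^{-\rho t_1}.$$
So the constant path maximizes $I$, and hence $V$. By Lemma \ref{lem:red} we have an equilibrium. The next generation again has spatial distribution $m$, and the construction repeats. \endprf

\end{document}
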